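# A Short Convergence Proof for Generalized Proximal Point Algorithms in Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Brito, Oliveira, Lopes and da Cruz Neto for three interior proximal algorithms on the nonnegative orthant. The objective is assumed quasiconvex, continuously differentiable and bounded below on the orthant, and the regularization parameters are bounded. If some feasible point is at least as good as every iterate, then the iterates converge. Moreover, either the limit is a solution, or the gradient vanishes there and the parameters are bounded away from zero. Stationarity of the limit and the two known sufficient conditions for its optimality are immediate from this alternative.

**Keywords:** Interior proximal methods, $\varphi$-divergence, Bregman distance, quasiconvex programming.

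## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex. We study the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\ge 0. \tag{1.1}$$

Problems of this form are classical in mathematical economics [1]. The proximal point algorithm of Martinet [13] and Rockafellar [17] repeatedly minimizes the objective plus a multiple of the squared distance to the current point. Its interior versions [2, 3, 5, 19] use instead a distance-like function $d$ that keeps the iterates positive:

$$x^0>0,\qquad x^{k+1}\in\arg\min_{x>0}\{f(x)+\lambda_k d(x,x^k)\},\qquad 0<\lambda_k\le\bar\lambda. \tag{1.2}$$

For quasiconvex $f$, this scheme was studied with a particular $\varphi$-divergence in [8, 9], with second-order homogeneous distances in [14], and with separable Bregman distances in [18]. General proximal distances and nonsmooth objectives are treated in [15, 16]; see also [12]. The recent work [7] obtains convergence of Bregman methods under a different hypothesis, of Kurdyka–Łojasiewicz type.

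Brito, Oliveira, Lopes and da Cruz Neto [4] consider three families of distances, which give the algorithms A1, A2 and A3 recalled below. Their main result [4, Theorems 4.1 and 4.2] concerns A1 and A2. It assumes that $f$ is continuously differentiable, quasiconvex and bounded below on the orthant, and that some feasible point is strictly better than every iterate. It asserts that:

- **(a)** $\{x^k\}$ converges to a stationary point $\bar x$ of (P);
- **(b)** if $\nabla f(\bar x)\ne0$, then $\bar x$ solves (P);
- **(c)** if $\lambda_k\to0$, then $\bar x$ solves (P).

The same conclusions are stated for A3 when (P) has a solution [4, Proposition 4.1].

The proof in [4] quotes two three-point inequalities and establishes convergence separately for A1 and A2. It then verifies stationarity by separate arguments for the zero and the positive coordinates of $\bar x$. Finally, it deduces (b) from stationarity through a pseudoconvexity lemma of Arrow–Enthoven type [1]. For A3 it relies on [18].

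We reverse this order. We show directly that a limit which does not solve (P) satisfies $\nabla f(\bar x)=0$. The reason is that the inequality giving convergence also forces the affine function $u\mapsto\langle\nabla f(\bar x),\bar x-u\rangle$ to vanish on a nonempty open set. This proves (b), and stationarity needs no further work. Both the coordinatewise verification of stationarity and the pseudoconvexity lemma disappear, and one argument serves all three algorithms.

Several ingredients are known, although we prove all that we use. The three-point inequalities come from [19], [3] and [6]. Pairing $d$ with a second function $H$ is the device of Auslender and Teboulle [2]; it is applied to quasiconvex problems, to obtain convergence and stationarity, in [15, 16]. Our convergence step is the usual Fejér argument. The observation that a nonoptimal limit value provides a whole ball of comparison points is used by Khatibzadeh and Mohebbi [11, Theorem 3.4], following Goudou and Munier [10], to prove strong convergence for the squared distance. Our contribution is to use such points to replace the stationarity and optimality arguments, and to treat the two classes of $\varphi$-distances by one computation.

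Section 2 presents the distances and the only lemma we need. Section 3 defines the algorithms and shows that they are well defined. Section 4 proves the main theorem, and Section 5 concludes.

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the closed and open orthants, and $x\ge0$, $x>0$ for membership in them. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the $i$th unit vector is $e_i$, and $\nabla_1d$ is the gradient of $d$ in its first argument.

## 2 Preliminary

A function $f$ is *quasiconvex* if $f(x+t(u-x))\le\max\{f(x),f(u)\}$ for all $x,u$ and all $t\in[0,1]$. If $f$ is also differentiable, the right derivative at $t=0$ gives

$$f(u)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x-u\rangle\ge0. \tag{2.3}$$

We use the same kernels as [4]. Let $\Phi$ be the class of closed proper convex functions $\varphi$ with $(0,\infty)\subset\operatorname{dom}\varphi\subset[0,\infty)$ that are strictly convex on their domain, twice continuously differentiable on $(0,\infty)$, and satisfy

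$$\varphi(1)=\varphi'(1)=0,\qquad\varphi''(1)>0,\qquad\lim_{t\to0^+}\varphi'(t)=-\infty.$$

Define

$$\begin{aligned}
\Phi_1&:=\{\varphi\in\Phi:\ \varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)\log t\ \ \forall t>0\},\\
\Psi&:=\{\psi\in\Phi:\ \psi''(1)(1-1/t)\le\psi'(t)\le\psi''(1)(t-1)\ \ \forall t>0\},\\
\Phi_2&:=\{t\mapsto\mu\psi(t)+\tfrac\nu2(t-1)^2:\ \psi\in\Psi,\ \nu>\mu\psi''(1)>0\}.
\end{aligned}$$

**Definition 2.1** *Let $r\in\{1,2\}$, $\varphi\in\Phi_r$ and $c:=\varphi''(1)$. For $x,y>0$ and $u\ge0$, set*

$$d(x,y):=\sum_{i=1}^n y_i^r\,\varphi\Big(\frac{x_i}{y_i}\Big),\qquad H(u,y):=c\sum_{i=1}^n\int_{u_i}^{y_i}(s-u_i)\,s^{r-2}\,ds. \tag{2.4}$$

Thus $H/c$ is the Kullback–Leibler distance when $r=1$, and is $\frac12\|u-y\|^2$ when $r=2$.

For the third family, let $h(x)=\sum_i h_i(x_i)$ be continuous and strictly convex on $\mathbb R^n_+$ and continuously differentiable on $\mathbb R^n_{++}$, with $\nabla h(\mathbb R^n_{++})=\mathbb R^n$. For $x\ge0$ and $y>0$, put

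$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

**Definition 2.2** *Such an $h$ is a separable, zone coercive Bregman function if:*

- **(B1)** *the sublevel sets of $D_h$ in each argument are bounded;*
- **(B2)** *$y^k\to y$ implies $D_h(y,y^k)\to0$;*
- **(B3)** *if $\{z^k\}$ is bounded, $y^k\to y$ and $D_h(z^k,y^k)\to0$, then $z^k\to y$.*

*In this case we set $d:=H:=D_h$.*

In all three families $d\ge0$, $H\ge0$ and $d(y,y)=0$.

**Lemma 2.1** *Let $d,H$ be as in Definition 2.1 or 2.2. Let $u\ge0$ and $\{y^k\}\subset\mathbb R^n_{++}$.*

**(i)** *$\langle\nabla_1d(x,y),u-x\rangle\le H(u,y)-H(u,x)$ for all $x,y>0$.*

**(ii)** *$H(u,y^k)\to0$ if and only if $y^k\to u$.*

**(iii)** *If $\{H(u,y^k)\}$ is bounded, then $\{y^k\}$ is bounded. If in addition $u>0$, then $\{d(u,y^k)\}$ is bounded.*

**Proof:** Consider first Definition 2.1.

(i) Write $a=x_i$ and $b=y_i$. The $i$th component of $\nabla_1d(x,y)$ is $p=b^{r-1}\varphi'(a/b)$, and

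$$p\le c\int_b^a s^{r-2}\,ds,\qquad ap\ge c\int_b^a s^{r-1}\,ds. \tag{2.5}$$

For $r=1$ these are the two inequalities that define $\Phi_1$. For $r=2$ put $m=\mu\psi''(1)$, so that $c=m+\nu$ and $m<\nu$. The inequalities that define $\Psi$ then give $p\le c(a-b)$ and

$$ap\ge(mb+\nu a)(a-b)=\tfrac c2(a^2-b^2)+\tfrac{\nu-m}2(a-b)^2,$$

which proves (2.5). Multiplying the first inequality in (2.5) by $u_i$ and subtracting the second, we get

$$(u_i-a)\,p\le c\int_a^b(s-u_i)\,s^{r-2}\,ds.$$

Summing over $i$ gives (i).

(ii), (iii) The $i$th integral in (2.4) decreases strictly to $0$ as $y_i$ approaches $u_i$ from either side, and it tends to $\infty$ as $y_i\to\infty$. This gives (ii) and the first claim of (iii).

Now let $u>0$. The term $y_i^r\varphi(u_i/y_i)$ is continuous in $y_i>0$, so it remains to consider $y_i$ near $0$. For $r=1$ the $i$th integral diverges as $y_i\to0$, so $\{y_i^k\}$ stays away from $0$. For $r=2$, integrating $\varphi'(t)\le c(t-1)$ gives $\varphi(t)\le ct^2/2$ for $t\ge1$, so the term is at most $cu_i^2/2$ when $y_i\le u_i$.

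Consider next Definition 2.2. By expansion, the right side of (i) minus its left side equals $D_h(x,y)\ge0$. Item (iii) follows from (B1) and $d=H$. The "if" part of (ii) is (B2). Conversely, if $D_h(u,y^k)\to0$, then $\{y^k\}$ is bounded, and (B3) with $z^k\equiv u$ shows that each of its cluster points equals $u$. $\square$

## 3 Algorithm

Each algorithm is the iteration (1.2), with an arbitrary choice of minimizer at every step.

**Algorithm A1** uses the distance of Definition 2.1 with $r=1$.

**Algorithm A2** uses the distance of Definition 2.1 with $r=2$.

**Algorithm A3** uses the distance of Definition 2.2.

The assumptions are those of [4]:

**(H1)** $f$ is bounded below on $\mathbb R^n_+$.

**(H2)** $f$ is quasiconvex and continuously differentiable.

To the sequence $\{x^k\}$ we associate the set

$$L:=\{u\ge0:\ f(u)\le f(x^k)\ \text{for all }k\}. \tag{3.6}$$

It contains every solution of (P). It also contains the set $U$ of [4], which is defined by (3.6) with strict inequalities $f(u)<f(x^k)$.

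**Proposition 3.1** *Under (H1) and (H2), the algorithms A1, A2 and A3 are well defined. Their iterates satisfy*

$$f(x^{k+1})\le f(u)+\lambda_k d(u,x^k)\qquad\forall u>0, \tag{3.7}$$

$$0\le\langle\nabla f(x^{k+1}),x^{k+1}-u\rangle\le\lambda_k\big[H(u,x^k)-H(u,x^{k+1})\big]\qquad\forall u\in L, \tag{3.8}$$

*and every cluster point of $\{x^k\}$ lies in $L$.*

**Proof:** Given $x^k>0$, write $d(x,x^k)=\sum_i\delta_i(x_i)$. The formula for $d$ defines each $\delta_i$ as a nonnegative closed convex function on $[0,\infty)$, possibly infinite at $0$. It is strictly convex with minimum at $x_i^k$, so it tends to $\infty$ at $\infty$. Also $\delta_i'(s)\to-\infty$ as $s\to0^+$; for A3 this holds because $h_i'$ is increasing and onto $\mathbb R$.

By (H1), $F:=f+\lambda_kd(\cdot,x^k)$ is coercive on $\mathbb R^n_+$. It is lower semicontinuous, so it attains a finite minimum there, at some $z$. If $z_i=0$, then $s\mapsto F(z+se_i)$ is right continuous at $0$ and has negative derivative for small $s>0$, which contradicts minimality. Hence $z>0$, and $x^{k+1}$ exists. This also shows that minimizing over $x\ge0$ in (1.2) gives the same algorithm.

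Inequality (3.7) follows from $f(x^{k+1})\le F(x^{k+1})\le F(u)$. Taking $u=x^k$ shows that $\{f(x^k)\}$ is nonincreasing, so every cluster point lies in $L$ by continuity. Finally, $x^{k+1}>0$ gives $\nabla f(x^{k+1})=-\lambda_k\nabla_1d(x^{k+1},x^k)$. The two inequalities in (3.8) are therefore (2.3) and Lemma 2.1(i). $\square$

## 4 Convergence Analysis

**Theorem 4.1** *Assume (H1) and (H2). Let $\{x^k\}$ be generated by A1, A2 or A3, and suppose that $L\ne\emptyset$. Then $\{x^k\}$ converges to a point $\bar x\ge0$. If $\bar x$ does not solve (P), then*

$$\nabla f(\bar x)=0\qquad\text{and}\qquad\inf_k\lambda_k>0.$$

**Proof:** By (3.8), $\{H(u,x^k)\}$ is nonincreasing, hence convergent, for each $u\in L$. Since $L\neq\emptyset$, Lemma 2.1(iii) shows that $\{x^k\}$ has a cluster point $\bar x$, and $\bar x\in L$ by Proposition 3.1. By Lemma 2.1(ii), the convergent sequence $\{H(\bar x,x^k)\}$ has a subsequence tending to $0$. So it tends to $0$, and $x^k\to\bar x$.

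Suppose that $\bar x$ does not solve (P). By continuity of $f$,

$$W:=\{u>0:\ f(u)<f(\bar x)\}$$

is a nonempty open subset of $\mathbb R^n$, and $W\subset L$. For $u\in W$ the right side of (3.8) tends to $0$, because $\lambda_k\le\bar\lambda$. Hence

$$\langle\nabla f(\bar x),\bar x-u\rangle=0\qquad\forall u\in W.$$

An affine function that vanishes on a nonempty open set vanishes identically, so $\nabla f(\bar x)=0$.

Finally, fix $u\in W$. By (3.7),

$$0<f(\bar x)-f(u)\le\lambda_k\,d(u,x^k)\qquad\text{for all }k,$$

and $\{d(u,x^k)\}$ is bounded by Lemma 2.1(iii). Therefore $\inf_k\lambda_k>0$. $\square$

The next statement contains Theorems 4.1 and 4.2 of [4]. Together with Proposition 3.1 above, it also contains Proposition 4.1 of [4].

**Corollary 4.1** *Assume (H2), and consider A1, A2 or A3. Suppose either that (H1) holds and $U\ne\emptyset$, or that (P) has a solution. Then:*

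**(a)** *$\{x^k\}$ converges to a stationary point $\bar x$ of (P), that is,*

$$\bar x\ge0,\qquad\nabla f(\bar x)\ge0,\qquad\bar x_i(\nabla f(\bar x))_i=0\quad(i=1,\dots,n); \tag{4.9}$$

**(b)** *if $\nabla f(\bar x)\ne0$, then $\bar x$ solves (P);*

**(c)** *if $\lambda_k\to0$, or merely $\inf_k\lambda_k=0$, then $\bar x$ solves (P).*

**Proof:** In both cases (H1) holds and $L\ne\emptyset$, so Theorem 4.1 gives convergence, (b) and (c). If $\bar x$ solves (P), then (4.9) is the first-order necessary condition along each coordinate. Otherwise $\nabla f(\bar x)=0$, and (4.9) is trivial. $\square$

For completeness, we treat the remaining case.

**Proposition 4.1** *Assume (H1) and (H2), and let $\{x^k\}$ be generated by A1, A2 or A3. If $U=\emptyset$, then $f(x^k)\to\inf_{x\ge0}f(x)$. If $L=\emptyset$, then also $\|x^k\|\to\infty$.*

**Proof:** If $U=\emptyset$, each $u\ge0$ satisfies $f(x^k)\le f(u)$ for some $k$. Since $\{f(x^k)\}$ is nonincreasing, the first claim follows. If $L=\emptyset$, then $\{x^k\}$ has no cluster point, by Proposition 3.1. $\square$

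**Remark 4.1** The arguments above also settle three details in [4].

1. The existence proof there uses that $d(\cdot,y)$ blows up at the boundary. This fails for the admissible kernel $t\log t-t+1$. Proposition 3.1 uses the blow-up of the derivative instead.
2. The proof of (c) needs a bound on $d(u,x^k)$. For the same kernel, this quantity is unbounded when $u>0$ and $x^k$ tends to a boundary point. Lemma 2.1(iii) supplies the bound for $u\in W$, which is enough.
3. Cluster points lie in $L$, but need not lie in $U$. For constant $f$ the sequence is constant and $U=\emptyset$. So the unboundedness claim in [4, Proposition 4.2] must be read with $L$ in place of $U$.

## 5 Conclusions and future work

Under (H1), (H2), bounded parameters and $L\ne\emptyset$, the algorithms A1, A2 and A3 converge, and their limit can fail to solve (P) only if $\nabla f(\bar x)=0$ and $\inf_k\lambda_k>0$. This recovers the main theorems of [4] in full from the two inequalities (3.7) and (3.8), using only elementary calculus and convexity. Once the iterates exist, the distance enters only through Lemma 2.1 and the relations $d,H\ge0$ and $d(y,y)=0$. It would be interesting to know whether the same order of argument also shortens the analysis of the inexact and nonsmooth methods in [15, 16].
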